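# Tuning the Norms: Sharp Bandlimits for Deep Sinusoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sinusoidal neural network generates infinitely many frequencies from those of its input layer. Novello, Aldana, Araujo and Velho computed their amplitudes and, for one hidden layer, bounded them individually. We bound the total energy above a given frequency, at every depth and width, in terms of the spectral norms of the hidden matrices. The resulting bandlimit has a closed formula. It is optimal up to an absolute constant when the norm bounds are at least one and the tolerance is polynomially small in the depth. For rationally independent input frequencies, the energy above $B$ is at most of order $\exp(-cB^{2/3})$, uniformly in all widths. The exponent $2/3$ is best possible from two hidden layers on. We also determine the bandlimit for integer input frequencies and the number of frequencies a network can effectively use.

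## 1. Introduction

Sinusoidal multilayer perceptrons (MLPs) are a standard choice of implicit neural representation (INR) [1]. Composing their layers creates new frequencies, which raises two questions: (1) how many of them matter, that is, the **capacity**; (2) how far they reach, that is, the **bandlimit**.

Novello et al. [2] studied both through an identity. Their Theorem 1 expands a hidden neuron of a 3-layer MLP as a sum of sines with frequencies $\beta_{\mathbf k}=\sum_jk_j\omega_j$ and amplitudes $\prod_jJ_{k_j}(W_{ij})$, where $\mathbf k\in\mathbb Z^m$. Their Theorem 2 bounds each amplitude by $\prod_j(|W_{ij}|/2)^{|k_j|}/|k_j|!$.

The out-of-band energy, however, is a sum over many indices $\mathbf k$, and different indices may share a frequency. Moreover, the deep version of the identity in their supplement comes with no amplitude bound, and they leave deep networks for future research.

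We give an expansion that controls the whole spectral tail at any depth. Our contributions are:

- An explicit bandlimit outside of which the squared amplitudes sum to at most $e^{-r}$. It is independent of the hidden widths and stops growing once there are $2r$ input neurons (Thrm 1).
- The corresponding bounds for the actual Fourier series, including periodic networks with arbitrary trained weights (Thrm 2).
- Matching lower bounds for the bandlimit and for the exponent of the capacity, with constants independent of depth, width, norms and accuracy (Thrm 3).

## 2. Related works

**Harmonic expansions.** Yüce et al. [3] described the frequencies of an INR as integer combinations of its input frequencies. The Bessel amplitudes and their bound are due to [4, 2]. Later work applies them one layer at a time for pruning [5], transfers them to other activations [6], and inverts them for initialization [7]. These results concern individual terms.

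**Spectrum of deep networks.** Combette et al. [8] analyze random initializations at infinite width and observe their spectral cutoff experimentally. Costanzino et al. [9] estimate the number of harmonics through a modulation index, as in Carson's classical rule for frequency modulation. In [10], spectral power is modeled with independent phases and Gaussian preactivations. We know of no earlier sharp tail bound for arbitrary weights.

**Norm-based control.** Vardi, Shamir and Srebro [11] showed that smooth activations let spectral norms give width-independent estimates. They treat sample complexity, for one hidden layer and for deep networks with power activations. Our Lemma 1 follows this principle, using the shift operators of Drury [12] and Arveson [13]. Bounding derivatives by a scalar recursion is the classical method of majorants; see [14] for a recent use with random tanh networks.

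## 3. Deep sinusoidal MLPs as Fourier series

Consider an MLP $f:\mathbb R^d\to\mathbb R$ with $m$ input neurons and $L\ge1$ hidden layers:
$$
\mathbf h^0=\sin(\omega\mathbf x+\varphi),\qquad \mathbf z^l=\mathbf W^l\mathbf h^{l-1}+\mathbf b^l,\qquad \mathbf h^l=\sin\mathbf z^l,\qquad f=\langle\mathbf w,\mathbf h^L\rangle .
$$
We omit the output bias, which affects only the zero frequency. Given positive numbers $\Omega,s_1,\dots,s_L$, we call $f$ *admissible* if
$$
|\omega_j|\le\Omega,\qquad \|\mathbf W^l\|\le s_l,\qquad |\mathbf w|\le1,
$$
where $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm. Hidden widths, biases and shifts are unrestricted. A single hidden neuron is the case where $\mathbf w$ is a coordinate vector.

The hidden layers enter our bounds through one scalar function $\Psi=\Psi_L$, defined by $\Psi_1(t)=s_1t$ and $\Psi_{l+1}(t)=s_{l+1}\sinh\Psi_l(t)$. Its inverse is
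$$
\Psi^{-1}(r)=\tfrac1{s_1}\operatorname{arsinh}\Big(\tfrac1{s_2}\operatorname{arsinh}\big(\cdots\operatorname{arsinh}(r/s_L)\big)\Big),
$$
with $L-1$ occurrences of $\operatorname{arsinh}$. Set
$$
\mathcal B(r,\mu)=\frac{\Omega\,r}{\operatorname{arsinh}\big(\Psi^{-1}(r)/\sqrt\mu\big)},\qquad K(r)=\Big(\frac r{\Psi^{-1}(r)}\Big)^2,\qquad m_r=\min\{m,2r\}.
$$

**Theorem 1.** *Every admissible MLP has an absolutely convergent expansion*
$$
f(\mathbf x)=\sum_{\mathbf k\in\mathbb Z^m}\alpha_{\mathbf k}\sin(\beta_{\mathbf k}\mathbf x+\lambda_{\mathbf k}),\qquad \beta_{\mathbf k}=\sum_jk_j\omega_j, \tag{1}
$$
*whose amplitudes $\alpha_{\mathbf k}\ge0$ do not depend on $\omega$ or $\varphi$. For every integer $r\ge1$,*
$$
\sum_{|\beta_{\mathbf k}|\ge5\mathcal B(r,m_r)}\alpha_{\mathbf k}^2\le e^{-r}
\qquad\text{and}\qquad
\sum_{|\mathbf k|_1\ge r+21K(r)}\alpha_{\mathbf k}^2\le e^{-r}. \tag{2}
$$

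For one neuron and $L=1$, the construction gives $\alpha_{\mathbf k}=\prod_j|J_{k_j}(W_{ij})|$. Thus (1) contains the identity of [2], with signs moved into the phases. All proofs are in the Supplementary Material.

Collecting equal frequencies in (1) gives the Fourier series $f=\sum_\xi\hat f(\xi)e^{i\xi\mathbf x}$. Define the out-of-band energy by
$$
E_f(B)=\sum_{|\xi|\ge B}|\hat f(\xi)|^2 .
$$
This is the mean square error over $\mathbb R^d$, or over a period if there is one, of an ideal low-pass filter. We call $\omega$ *rationally independent* if $\beta_{\mathbf k}\neq0$ for all $\mathbf k\ne0$. Frequencies drawn independently from a density, as in [1], have this property almost surely.

**Theorem 2.** *Let $f$ be admissible and let $r\ge1$ be an integer.*

*(a) If $\omega$ is rationally independent, then $E_f(5\mathcal B(r,m_r))\le e^{-r}$. For arbitrary $\omega$, the same holds on average over $\varphi\in[0,2\pi]^m$, with the other parameters fixed.*

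*(b) For every $\omega$ and $\varphi$, we have $E_f(5\mathcal B(r,m))\le e^{-r}$.*

The next result shows that these estimates have the right order.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold whenever all $s_l\ge1$ and $r\ge C\log(2L)$ is an integer.*

*(a) For every $m$, some admissible $f$ with rationally independent $\omega$ has $E_f(c\,\mathcal B(r,m_r))>e^{-r}$.*

*(b) If also $r\ge C\log m$, some admissible $f$ whose input frequencies are distinct integer multiples of one frequency has $E_f(c\,\mathcal B(r,m))>e^{-r}$.*

*(c) If $L\ge2$ and $m$ is large enough in terms of $r,s_1,\dots,s_L$, there is an admissible $f$ with rationally independent $\omega$ for which every trigonometric polynomial within mean square error $e^{-r}$ of $f$ has at least $m^{cK(r)}$ frequencies.*

## 4. Capacity and frequency bounding

### 4.1 Counting the generated frequencies

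Truncating (1) to a box $|\mathbf k|_\infty\le B$, as in [2], leaves a number of terms exponential in $m$. By (2), at most $(2m+1)^{r+21K(r)}$ terms are needed.

Suppose $L\ge2$ and all $s_l\ge1$. Then $\Psi(t)\ge\sinh t\ge t^2/2$, so
$$
K(r)\ge r/2. \tag{3}
$$
Hence, in the setting of Thrm 3(c), the worst-case number of significant frequencies is $m^{\Theta(K(r))}$. The input width sets the base, and the hidden norms set the exponent.

### 4.2 Bounding the hidden layers

Let $\Lambda_l=s_1\cdots s_l$ and $\Gamma^2=1+\Lambda_1^2+\dots+\Lambda_L^2$.

**Corollary.** *For every admissible MLP and every $B\ge8\Omega\Gamma$,*
$$
\sum_{|\beta_{\mathbf k}|\ge B}\alpha_{\mathbf k}^2\le\exp\Big(1-\tfrac14\Big(\frac B{\Omega\Gamma}\Big)^{2/3}\Big).
$$
*For rationally independent $\omega$, this also bounds $E_f(B)$. If $L\ge2$ and all $s_l\ge1$, no bound $C'\exp(-c'B^\delta)$ with $\delta>2/3$ holds uniformly in the widths.*

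Keeping all spectral norms at most one gives $\Gamma\le\sqrt{L+1}$. Keeping them at most $s<1$ gives a bandlimit independent of depth as well.

A fixed entrywise clamp $|W_{ij}|\le c$, as used in [2], gives no width-independent bandlimit. Indeed, $\sum_kk^2J_k(a)^2=a^2/2$ shows that a single neuron has $\sum\alpha_{\mathbf k}^2|\beta_{\mathbf k}|^2=\frac12\sum_jW_{ij}^2|\omega_j|^2$, which can equal $c^2m\Omega^2/2$.

Thrms 2 and 3 also measure the worst-case cost of integer input frequencies: the effective number of inputs rises from $\min\{m,2r\}$ to $m$.

## 5. Conclusions and limitations

We extended the amplitude-phase expansion to a sharp bandlimit and capacity theorem at every depth. The absolute constants are not optimized, and the lower bounds need the stated restrictions on $s_l$ and $r$. The results are worst-case, so a particular trained network may have a narrower spectrum. For nonperiodic networks, energy is averaged over all of $\mathbb R^d$ rather than over a prescribed training window. We have not studied how norm constraints affect optimization.

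# Supplementary Material

## A. Theoretical analysis

We use two classical inequalities.

- **Von Neumann.** If $\|A\|\le\rho$ and $\psi$ is entire, then $\|\psi(A)\|\le\max_{|a|\le\rho}|\psi(a)|$.
- **Paley–Zygmund.** If $X\ge0$ and $0<\mathbb EX^2<\infty$, then $\mathbb P(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$.

Angles are averaged uniformly, and $\|\cdot\|_2$ refers to this probability measure. We write $(a)_n=a(a-1)\cdots(a-n+1)$ and, with multi-indices $\gamma$,
$$
|\nabla^nF|^2=\sum_{j_1,\dots,j_n}|\partial_{j_1}\cdots\partial_{j_n}F|^2=\sum_{|\gamma|=n}\frac{n!}{\gamma!}|\partial^\gamma F|^2 .
$$

### A.1 Proofs of Theorems 1 and 2

Regard $\mathbf z^L$ as a function of $\mathbf y=\mathbf h^0$, and put
$$
G(\mathbf y)=\sum_jw_je^{iz^L_j(\mathbf y)},\qquad u(\theta)=G(\sin\theta_1,\dots,\sin\theta_m),\qquad U(\mathbf x)=u(\omega\mathbf x+\varphi).
$$
Then $f=\operatorname{Im}U$. Since $u$ is smooth and periodic, its Fourier coefficients decay faster than any power. This proves (1), with
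$$
\alpha_{\mathbf k}=|\hat u(\mathbf k)|,\qquad\lambda_{\mathbf k}=\langle\mathbf k,\varphi\rangle+\arg\hat u(\mathbf k).
$$
The tail bounds need two lemmas. The first handles the hidden layers.

**Lemma 1.** *For all real $\mathbf y,\mathbf x$, all $t,\tau>0$ and every integer $r\ge1$,*
$$
\sum_{n=1}^r\frac{t^{2n}}{n!^2}|\nabla^nG(\mathbf y)|^2\le e^{2\Psi(t)}, \tag{4}
$$
$$
|\nabla^rU(\mathbf x)|\le r!\,(\Omega/\tau)^r\,e^{\Psi(\sqrt m\sinh\tau)}. \tag{5}
$$

*Proof.* We evaluate the network on matrices. For a tuple $A=(A_j)$ of square matrices, let
$$
\|A\|_{\rm row}^2=\Big\|\sum_jA_jA_j^*\Big\|=\sup_{|\eta|=1}\sum_j|A_j^*\eta|^2 .
$$
This norm has two properties.

(i) For a real matrix $\mathbf W$, we have $\|\mathbf WA\|_{\rm row}\le\|\mathbf W\|\,\|A\|_{\rm row}$. This follows from the last expression.

(ii) Let $\|A\|_{\rm row}\le\rho$. If each $\chi_j$ is entire, vanishes at $0$ and is bounded by $\sigma$ on $|a|\le\rho$, then $\|(\chi_j(A_j))_j\|_{\rm row}\le\sigma$.

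For (ii), write $\chi_j(A_j)=A_jV_j$, where $V_j$ is $\chi_j(a)/a$ evaluated at $A_j$. The maximum principle and von Neumann's inequality give $\|V_j\|\le\sigma/\rho$. Hence $\sum A_jV_jV_j^*A_j^*\preceq(\sigma/\rho)^2\sum A_jA_j^*$.

For real $z$ and complex $a$,
$$
|\sin(z+a)-\sin z|\le\sinh|a|,\qquad|e^{i(z+a)}-e^{iz}|\le e^{|a|}.
$$
The first bound follows by integrating $|\cos\zeta|\le\cosh(\operatorname{Im}\zeta)$ along a segment.

Now let the $A_j$ commute, with $\|A\|_{\rm row}\le t$. Applying (i) and (ii) alternately shows that $\mathbf z^l(\mathbf yI+A)-\mathbf z^l(\mathbf y)I$ has row norm at most $\Psi_l(t)$. One more application of each gives
$$
\|G(\mathbf yI+A)-G(\mathbf y)I\|\le e^{\Psi(t)}. \tag{6}
$$

To choose $A$, take the space of polynomials of degree at most $r$, with orthogonal monomials and $|\zeta^\gamma|^2=\gamma!/|\gamma|!$. Let $S_j$ multiply by $\zeta_j$ and discard terms of degree $r+1$. The $S_j$ commute, $S_j^*1=0$, and $S_j^*\zeta^\gamma=(\gamma_j/|\gamma|)\zeta^{\gamma-e_j}$ for $\gamma\neq0$. Thus $\sum S_jS_j^*$ is the projection onto the span of the nonconstant monomials, and $\|S\|_{\rm row}=1$. For entire $F$, Taylor's formula gives
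$$
\big|\big(F(\mathbf yI+tS)-F(\mathbf y)I\big)1\big|^2=\sum_{1\le|\gamma|\le r}\frac{t^{2|\gamma|}|\partial^\gamma F(\mathbf y)|^2}{\gamma!\,|\gamma|!}=\sum_{n=1}^r\frac{t^{2n}}{n!^2}|\nabla^nF(\mathbf y)|^2. \tag{7}
$$
Taking $A=tS$ in (6) proves (4).

For (5), use $d$ variables and evaluate $U$ at $\mathbf xI+(\tau/\Omega)S$. By (i) and (ii), each input neuron differs from its scalar value by a matrix of norm at most $\sinh\tau$. These $m$ matrices have row norm at most $\sqrt m\sinh\tau$. Apply (6) and (7). ∎

The second lemma handles the input layer. Put $P_n(k)=\prod_{j=0}^{n-1}(k^2-j^2)$ and $P_\gamma(\mathbf k)=\prod_jP_{\gamma_j}(k_j)$. For integer $k$, we have $0\le(|k|)_n\le P_n(k)\le k^{2n}$.

**Lemma 2.** *The amplitude $\alpha_{\mathbf k}$ is unchanged when any coordinate of $\mathbf k$ changes sign. Moreover,*
$$
\sum_{\mathbf k}\alpha_{\mathbf k}^2P_\gamma(\mathbf k)=\mathbb E\Big[|\partial^\gamma G(\sin\theta)|^2\prod_j\cos^{2\gamma_j}\theta_j\Big], \tag{8}
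$$
$$
\prod_j\cosh(2\tau k_j)=\sum_\gamma\frac{P_\gamma(\mathbf k)}{(2\gamma)!}(2\sinh\tau)^{2|\gamma|}. \tag{9}
$$

*Proof.* Let $Q_k$ be the Chebyshev polynomial, so $Q_k(\cos x)=\cos kx$. Differentiating its differential equation $n$ times gives
$$
(1-y^2)Q_k^{(n+2)}-(2n+1)yQ_k^{(n+1)}+(k^2-n^2)Q_k^{(n)}=0.
$$
Integration by parts and induction on $n$ yield
$$
\int_{-1}^1(1-y^2)^{n-\frac12}Q_k^{(n)}Q_{k'}^{(n)}\,dy=P_n(k)\int_{-1}^1(1-y^2)^{-\frac12}Q_kQ_{k'}\,dy,
$$
which vanishes for $k\neq k'$.

Expand $G$ on $[-1,1]^m$ in products of Chebyshev polynomials. The coefficients decay rapidly, so we may differentiate term by term. The function $Q_k(\sin\theta)=\cos(k(\pi/2-\theta))$ has only the frequencies $\pm k$, with coefficients of equal modulus. This gives the symmetry, and the orthogonality above gives (8).

At $y=1$, the differential equation gives $Q_k^{(n)}(1)=P_n(k)/(2n-1)!!$. Expanding $\cosh(2k\tau)=Q_{|k|}(1+2\sinh^2\tau)$ around $1$ and multiplying over $j$ proves (9). ∎

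*Proof of Theorem 1.* Let $t=\Psi^{-1}(r)$ and $\tau=\operatorname{arsinh}(t/\sqrt{m_r})$. We show that
$$
\sum_{\mathbf k}\alpha_{\mathbf k}^2|\beta_{\mathbf k}|^{2r}\le\big(r!\,(\Omega/\tau)^re^r\big)^2\le\big(e\,\mathcal B(r,m_r)\big)^{2r}. \tag{10}
$$
The second inequality is $r!\le r^r$. By Parseval, the left side equals $\mathbb E_\varphi|\nabla^rU(0)|^2$, so (5) settles the case $m\le2r$.

Suppose $m>2r$, and let $\epsilon_j$ be independent uniform signs. By the sign symmetry, we may replace $|\beta_{\mathbf k}|^{2r}$ by
$$
\mathbb E_\epsilon\Big|\sum_j\epsilon_j|k_j|\omega_j\Big|^{2r}\le\Omega^{2r}\,\mathbb E_\epsilon\Big(\sum_j\epsilon_jk_j\Big)^{2r}.
$$
To see this inequality, expand the power. Every product of signs has mean $0$ or $1$, and $|\langle\omega_j,\omega_{j'}\rangle|\le\Omega^2$.

The left side of (9) is $\mathbb E_\epsilon\exp(2\tau\sum\epsilon_jk_j)$. Every term on the right has nonnegative Taylor coefficients in $\tau$, and only terms with $1\le|\gamma|\le r$ contribute to $\tau^{2r}$. Since $(2\gamma)!\ge2^{|\gamma|}\gamma!$,
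$$
\frac{(2\tau)^{2r}}{(2r)!}\,\mathbb E_\epsilon\Big(\sum_j\epsilon_jk_j\Big)^{2r}\le\sum_{1\le|\gamma|\le r}\frac{P_\gamma(\mathbf k)}{\gamma!}(2\sinh^2\tau)^{|\gamma|}.
$$
Sum against $\alpha_{\mathbf k}^2$ and use (8). As $2\sinh^2\tau=t^2/r$ and $n!\le r^n$ for $n\le r$, inequality (4) gives
$$
\frac{(2\tau/\Omega)^{2r}}{(2r)!}\sum_{\mathbf k}\alpha_{\mathbf k}^2|\beta_{\mathbf k}|^{2r}\le\sum_{n=1}^r\frac{t^{2n}}{r^n\,n!}\,\mathbb E|\nabla^nG(\sin\theta)|^2\le e^{2r}.
$$
Now $(2r)!\le4^rr!^2$ proves (10). The first bound in (2) follows from Markov's inequality, since $(e/5)^{2}<e^{-1}$.

For the second bound, Vandermonde's identity gives
$$
(|\mathbf k|_1)_r=\sum_{|\gamma|=r}\frac{r!}{\gamma!}\prod_j(|k_j|)_{\gamma_j}\le\sum_{|\gamma|=r}\frac{r!}{\gamma!}P_\gamma(\mathbf k).
$$
By (8) and (4),
$$
\sum_{\mathbf k}\alpha_{\mathbf k}^2\,(|\mathbf k|_1)_r\le(r!\,e^rt^{-r})^2\le(e^2K(r))^r. \tag{11}
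$$
If $|\mathbf k|_1\ge r+21K(r)$, then $(|\mathbf k|_1)_r\ge(e^3K(r))^r$, and the bound follows. ∎

*Proof of Theorem 2.* On a frequency set symmetric about the origin, the parallelogram law gives
$$
\sum|\hat U(\xi)|^2=\sum|\widehat{\operatorname{Re}U}(\xi)|^2+\sum|\widehat{\operatorname{Im}U}(\xi)|^2. \tag{12}
$$
So it suffices to treat $U$, whose coefficients are $\hat U(\xi)=\sum_{\beta_{\mathbf k}=\xi}\hat u(\mathbf k)e^{i\langle\mathbf k,\varphi\rangle}$.

The identity $|\hat U(\xi)|^2=\sum_{\beta_{\mathbf k}=\xi}\alpha_{\mathbf k}^2$ holds for rationally independent $\omega$, and it holds on average over $\varphi$ for every $\omega$. Thus (2) proves (a).

For (b), Parseval's identity for the mean over $\mathbb R^d$ and (5), with $\sqrt m\sinh\tau=\Psi^{-1}(r)$, give
$$
\sum_\xi|\hat U(\xi)|^2|\xi|^{2r}\le\sup_{\mathbf x}|\nabla^rU(\mathbf x)|^2\le\big(e\,\mathcal B(r,m)\big)^{2r}. \tag{13}
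$$
Apply Markov's inequality again. ∎

### A.2 Networks of width one

From here on, $0<c\le1\le C$ denote absolute constants that may change from line to line. A *chain* is a function $g=e^{i\phi}$ with
$$
\phi(x)=a_j\sin(\cdots a_2\sin(a_1\sin x)),\qquad a_1,\dots,a_j>0,\quad a_1\cdots a_j\ge\tfrac12 .
$$
We allow $j=0$, meaning $\phi(x)=x$. Let $\Phi$ be obtained from $\phi$ by replacing each $\sin$ with $\sinh$. Then $g(-it)=e^{\Phi(t)}$.

**Lemma 3.** *Let $g$ be a chain, $q\ge2$ an integer and $N=10q$. If $T=\Phi^{-1}(q)\ge e^{-2q}$, then $\|g^{(N)}\|_2\ge(cq/T)^N$.*

*Proof.* Write $\Phi(t)=\sum_{n\ge1}\phi_nt^n$ and $e^{\Phi(t)}=\sum_nd_nt^n$. All coefficients are nonnegative, and $\phi_1\ge\frac12$. Let $X_t$ take the value $n$ with probability $\phi_nt^n/\Phi(t)$. Its mean is $\kappa(t)=t\Phi'(t)/\Phi(t)$ and its variance is $t\kappa'(t)$.

**A variance bound independent of depth.** We claim that
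$$
t\kappa'\le2\kappa(\kappa-1). \tag{14}
$$
Linear maps satisfy this with $\kappa=1$. For $\sinh$, we have $\kappa=t\coth t$ and $t\kappa'=\kappa-\kappa^2+t^2$. Then (14) reduces to $3\sinh2t\le2t(2+\cosh2t)$, which holds coefficient by coefficient.

The inequality is preserved under composition. For $\Phi_2\circ\Phi_1$ we have $\kappa=\kappa_1\kappa_2$, with $\kappa_2$ evaluated at $\Phi_1(t)$, and
$$
t\kappa'\le2\kappa_1(\kappa_1-1)\kappa_2+2\kappa_1^2\kappa_2(\kappa_2-1)=2\kappa(\kappa-1).
$$
This proves (14), and hence $\mathbb EX_t^2\le3\kappa(t)^2$.

**A large Taylor coefficient.** We find $n\in[q/2,9q]$ with $d_nT^n\ge c^q$.

Suppose $\kappa(T)\le q$. Then $\mathbb P(X_T\le2q)\ge\frac12$, so some $k\le2q$ has $\mathbb P(X_T=k)\ge2^{-k-1}$. Thus $\phi_kT^k\ge q4^{-k}$. Put $\ell=\lceil q/k\rceil\le q$ and $n=k\ell\in[q,3q]$. Then
$$
d_nT^n\ge(\phi_kT^k)^\ell/\ell!\ge4^{-n}.
$$

Suppose instead $\kappa(T)>q$. Since $\kappa(0+)=1$, some $t<T$ has $\kappa(t)=q$. Paley–Zygmund gives $\mathbb P(X_t\ge q/2)\ge1/12$, and Markov's inequality for $X_t^2$ gives $\mathbb P(X_t>9q)\le1/27$. So some $n\in[q/2,9q]$ has $\mathbb P(X_t=n)\ge1/(200q)$. Therefore
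$$
d_nT^n\ge\phi_nt^n\,\frac Tt\ge\frac{\Phi(t)}t\cdot\frac T{200q}\ge\frac T{400q}\ge c^q.
$$

**Passing to the $L^2$ norm.** Cauchy–Schwarz applied to the Fourier series of $g$ gives
$$
n!\,d_n=|g^{(n)}(0)|\le\sum_{k\ne0}|k|^n|\hat g(k)|\le2\|g^{(n+1)}\|_2 .
$$
Since $n!\ge(q/2e)^n$ and $T/q\ge e^{-3q}$, we get $\|g^{(n+1)}\|_2\ge(cq/T)^{n+1}$. The numbers $|\hat g(k)|^2$ sum to one, so $\|g^{(j)}\|_2^{1/j}$ is nondecreasing in $j$. As $n+1\le N$, the lemma follows. ∎

Next we add an input neuron whose weight may be arbitrarily large.

**Lemma 4.** *In the setting of Lemma 3, assume $T\ge e^{-q/2}$. For $a\ge\frac12$, the function $g_a(x)=g(a\sin x)$ satisfies*
$$
\|g_a^{(N)}\|_2\ge\Big(\frac{cq}{\operatorname{arsinh}(T/a)}\Big)^N .
$$

*Proof.* We use $\operatorname{arsinh}y\ge0.8\,y$ on $[0,1]$. If $a\le\max\{2\pi,T\}$, then $\operatorname{arsinh}(T/a)\ge e^{-q/2}/8\ge e^{-2q}$. In this case Lemma 3 applies directly to the chain $g_a$.

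Otherwise, apply (8) in one variable to the entire function $y\mapsto g(ay)$, and use $k^{2N}\ge P_N(k)$. Restricting to $|x|\le\pi/6$ and substituting $y=a\sin x$ gives
$$
\|g_a^{(N)}\|_2^2\ge\frac{(3a^2/4)^N}{2\pi a}\int_{-a/2}^{a/2}|g^{(N)}(y)|^2dy\ge\frac{(3a^2/4)^N}{4\pi}\|g^{(N)}\|_2^2 .
$$
The last step holds because the interval contains at least $a/4\pi$ full periods. Lemma 3 and $T/a\le1$ finish the proof. ∎

### A.3 Proof of Theorem 3

Placing all frequencies on one axis, we may assume $d=1$. Fix an integer $q\ge\max\{2,\log L\}$, with also $q\ge\log m$ in part (b). Let $N=10q$ and $t=\Psi^{-1}(q)$. We relate $q$ to $r$ at the end.

Monotonicity of $\Psi^{-1}$ and concavity of $\operatorname{arsinh}$ give, for $\lambda,\lambda'\ge1$,
$$
\mathcal B(\lambda q,\lambda'\mu)\le\lambda\sqrt{\lambda'}\,\mathcal B(q,\mu),\qquad K(\lambda q)\le\lambda^2K(q). \tag{15}
$$
Also, Paley–Zygmund applied to $X^n$ shows that for $X\ge0$ and $\rho>0$,
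$$
\mathbb EX^n\ge(c\rho)^n,\quad\mathbb EX^{2n}\le(C\rho)^{2n}\quad\Longrightarrow\quad\mathbb P(X\ge c\rho/2)\ge\tfrac14(c/C)^{2n}. \tag{16}
$$

**The network.** Let $p$ be the first index with $T:=\Psi_p(t)\ge L^{-1/2}$. It exists because $\Psi_L(t)=q$. Using $\sinh y\le ye^{y^2/6}$, we have
$$
e^{-q/2}\le T=\Lambda_pt\prod_{l<p}\frac{\sinh\Psi_l(t)}{\Psi_l(t)}\le2\Lambda_pt. \tag{17}
$$
Let $g$ be the chain with weights $s_{p+1},\dots,s_L$, so that $\Phi(T)=q$.

Give the hidden layers $l<p$ width $M$ and the others width one. For $l\ge1$, let $\mathbf v_l$ be the unit vector of that width with equal positive entries. For an integer $\mu\le m$, let $\mathbf v_0\in\mathbb R^m$ have its first $\mu$ entries equal to $\mu^{-1/2}$ and the rest zero. Take $\mathbf W^l=s_l\mathbf v_l\mathbf v_{l-1}^\top$, $\mathbf w=1$, and zero biases and shifts.

These weights are admissible and $|u|=1$. Hence $\alpha_{\mathbf k}^2$ and $|\hat U(\xi)|^2$ are probability distributions.

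Along $\mathbf v_l$, a wide activation layer acts as $\zeta\mapsto\sqrt M\sin(\zeta/\sqrt M)$. This tends to the identity locally uniformly on $\mathbb C$. So, as $M\to\infty$, the function $u$ converges uniformly with all derivatives to
$$
u_\infty(\theta)=g\Big(\Lambda_p\,\mu^{-1/2}\sum_{j\le\mu}\sin\theta_j\Big).
$$
We prove the lower moment bounds for $u_\infty$. With the other parameters fixed, they then hold for large finite $M$ after decreasing $c$.

Let $F=|(\partial_1+\dots+\partial_m)^Nu_\infty|^2$ and $R(\theta)=\mu^{-1/2}|\sum_{j\le\mu}e^{i\theta_j}|$. The function $x\mapsto u_\infty(\theta+x\mathbf 1)$ is a translate of $g_a$ with $a=\Lambda_pR(\theta)$.

Call $\theta$ *aligned* if $|\theta_j|\le\pi/3$ for all $j\le\mu$. Then $R(\theta)\ge\sqrt\mu/2$, so $a\ge\frac12$, and (17) gives $T/a\le4t/\sqrt\mu$. By Lemma 4, every aligned $\theta$ satisfies
$$
\Omega^{2N}\,\mathbb E_xF(\theta+x\mathbf 1)\ge\big(c\,\mathcal B(q,\mu)\big)^{2N}. \tag{18}
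$$

**Part (a).** Take $\mu=m_q$. A uniform $\theta$ is aligned with probability $3^{-\mu}\ge9^{-q}$. When all $\omega_j=\Omega$, Parseval and (18) give
$$
\sum_{\mathbf k}\alpha_{\mathbf k}^2|\beta_{\mathbf k}|^{2N}=\Omega^{2N}\,\mathbb EF\ge\big(c\,\mathcal B(q,m_q)\big)^{2N}.
$$
The left side is a polynomial in $\omega$. So the bound persists, with smaller $c$, for some rationally independent $\omega_j\in(0,\Omega]$.

By (10) and (15), the moment of order $4N$ is at most $(C\mathcal B(q,m_q))^{4N}$. Hence (16) shows that $U$ has energy at least $e^{-Cq}$ on $|\xi|\ge c\,\mathcal B(q,m_q)$.

**Part (b).** Take $\mu=m$ and $\omega_j=(J-j)\Omega/J$ for a large integer $J$. For continuous $H$ on the 2-torus, $\mathbb E_yH(Jy,y)\to\mathbb E_{x,y}H(x,y)$ as $J\to\infty$. This holds for characters and extends by uniform approximation. Since also $\omega_j\to\Omega$,
$$
\sum_\xi|\hat U(\xi)|^2\xi^{2N}=\mathbb E_y\Big|(\omega\cdot\nabla)^Nu_\infty\big((Jy-jy)_j\big)\Big|^2\longrightarrow\Omega^{2N}\,\mathbb E_{x,y}F\big((x-jy)_j\big).
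$$
The point $(-jy)_j$ is aligned when $|y|\le\pi/(3m)$, which has probability $1/(3m)\ge e^{-q}/3$. By (18), the limit is at least $(c\,\mathcal B(q,m))^{2N}$.

Fix a large $J$. Then (13), (15) and (16) show that $U$ has energy at least $e^{-Cq}$ on $|\xi|\ge c\,\mathcal B(q,m)$.

**Part (c).** Take $\mu=m$ and any rationally independent $\omega_j\in(0,\Omega]$. Let $\nu(\mathbf k)$ be the number of nonzero entries of $\mathbf k$. By permutation symmetry,
$$
\sum_{\mathbf k}\alpha_{\mathbf k}^2\,\nu(\mathbf k)^N\ge(m)_N\sum_{k_1\cdots k_N\ne0}\alpha_{\mathbf k}^2\ge(m)_N\,2^N\,\mathbb E\Big|\mathbb E_{\theta_1,\dots,\theta_N}\Big[u_\infty\prod_{j\le N}\sin\theta_j\Big]\Big|^2 .
$$
The last step is Bessel's inequality in the first $N$ variables, for the unit vector $2^{N/2}\prod_{j\le N}\sin\theta_j$.

Put $Y_m=m^{-1/2}\sum_j\sin\theta_j$. Integrating by parts, the inner expectation equals
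$$
(\Lambda_p/\sqrt m)^N\;\mathbb E_{\theta_1,\dots,\theta_N}\Big[g^{(N)}(\Lambda_pY_m)\prod_{j\le N}\cos^2\theta_j\Big].
$$
The first $N$ variables contribute at most $N/\sqrt m$ to $Y_m$, and $g^{(N)}$ is bounded and Lipschitz. The central limit theorem therefore gives
$$
\liminf_{m\to\infty}\sum_{\mathbf k}\alpha_{\mathbf k}^2\,\nu(\mathbf k)^N\ge2^{-N}\Lambda_p^{2N}\,\mathbb E|g^{(N)}(\Lambda_pY)|^2,\qquad Y\sim\mathcal N(0,\tfrac12).
$$
Since $\Lambda_p\ge1$, the variable $\Lambda_pY$ has the law of $Y$ plus an independent Gaussian. Its density modulo $2\pi$ is thus bounded below by an absolute constant. By Lemma 3 and (17), the right side is at least $(cK(q))^N$.

For the upper moment, use $\nu(\mathbf k)^{2N}\le(4N)^{2N}+2^{2N}(|\mathbf k|_1)_{2N}$. Together with (11), (15) and (3), this gives $\sum\alpha_{\mathbf k}^2\nu(\mathbf k)^{2N}\le(CK(q))^{2N}$. By (16), for large $m$ the function $U$ has energy at least $e^{-Cq}$ on
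$$
\Xi=\{\beta_{\mathbf k}:\nu(\mathbf k)\ge D\},\qquad D=\lceil cK(q)\rceil .
$$

**Conclusion.** The frequency sets in all three parts are symmetric. By (12), either $\operatorname{Im}U$ or $\operatorname{Re}U$ carries at least half of the energy found. Choosing the last bias to be $0$ or $\pi/2$ makes that function equal to $f$, without changing the amplitudes. So $f$ has energy at least $e^{-C_1q}$ on the relevant set, for an absolute constant $C_1\ge1$.

Take $q=\lfloor r/(2C_1)\rfloor$. If the constant in the theorem is large enough, then $q$ meets our assumptions, $q\le r\le4C_1q$, and $e^{-C_1q}\ge2e^{-r}$. By (15), we may replace $q$ by $r$ in the thresholds at the cost of an absolute constant. This proves (a) and (b).

For (c), an index with $\nu\ge D$ nonzero entries has at least $2^\nu\binom m\nu$ images under permutations and sign changes. For large $m$ this is at least $\binom mD$: use unimodality if $\nu\le m-D$, and $2^{m-D}\ge\binom mD$ otherwise. All these images have the same amplitude, so on $\Xi$,
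$$
|\hat f(\beta_{\mathbf k})|^2\le\alpha_{\mathbf k}^2\le\binom mD^{-1}.
$$
A trigonometric polynomial within mean square error $e^{-r}$ of $f$ must contain frequencies of $\Xi$ that carry energy at least $e^{-r}$. It therefore has at least $e^{-r}\binom mD$ frequencies. For large $m$, this is at least $m^{D/2}\ge m^{cK(r)}$. ∎

### A.4 Proof of the Corollary

The inequality $\sinh y\le ye^{y^2/6}$ implies $y^{-2}\le(\sinh y)^{-2}+\frac13$. With $t=\Psi^{-1}(r)$, this gives
$$
\frac{\Lambda_l^2}{\Psi_l(t)^2}\le\frac{\Lambda_{l+1}^2}{\Psi_{l+1}(t)^2}+\frac{\Lambda_l^2}3 .
$$
Summing over $l$ yields $t^{-2}\le\Lambda_L^2/r^2+\frac13\sum_{l=1}^{L-1}\Lambda_l^2\le\Gamma^2-1$. Applying the same inequality once more,
$$
\mathcal B(r,m_r)^2\le\Omega^2r^2\Big(\frac{m_r}{t^2}+\frac13\Big)\le2\Omega^2\Gamma^2r^3 .
$$
Now take $r=\lfloor(B/(8\Omega\Gamma))^{2/3}\rfloor$ in Thrms 1 and 2(a).

For optimality, let $L\ge2$, all $s_l\ge1$ and $m=2r$. Then $\Psi^{-1}(r)\le\operatorname{arsinh}r$, so $\mathcal B(r,2r)\ge\Omega r^{3/2}/\operatorname{arsinh}r$. For every large $r$, Thrm 3(a) gives a network with energy greater than $e^{-r}$ above a constant multiple of this frequency. Letting $r\to\infty$ rules out every exponent $\delta>2/3$. ∎
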